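# Probing Thresholds and Exact Convergence Rates for Set-Membership Identification under Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust adaptive model predictive control needs parameter sets that are guaranteed to contain the true plant. With exact state measurements and tight disturbance bounds, injected noise of any amplitude makes these sets converge for reachable, identifiable plants. We show that this fails under output feedback and determine what replaces it. The setting is a linear plant under stabilizing linear feedback, with i.i.d. disturbances whose density is bounded above and away from zero on a known box. The parity checks of the plant define probing thresholds $\sigma_1\ge\sigma_2\ge\cdots$. Under observability and rank conditions, random probing with amplitude strictly between $\sigma_d$ and $\sigma_{d-1}$ makes the exact membership set contract near the true parameter at precisely the rate $T^{-1/d}$. No probing rule of the same amplitude improves this rate, and below the limit of the thresholds no power rate is possible. For a family of unstable scalar plants we compute every threshold. When the pole exceeds 2, the set never converges at small amplitudes, although the regressor is persistently exciting in expectation.

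## 1 Introduction

Robust adaptive Model Predictive Control (MPC) enforces constraints for every model in a set that is certain to contain the true plant (Tanaskovic et al., 2014; Lorenzen et al., 2019). Its conservatism is reduced as this set contracts. A designer therefore needs to know how much probing is required, and how much contraction it buys.

For exactly known regressors, the answer is given by persistent excitation (PE). Bai et al. (1998) prove convergence of the membership set under PE and tight disturbance bounds, and Akçay (2004) studies its size. Marafioti et al. (2014) and Lu et al. (2021) add PE conditions to the MPC optimization. Lu and Cannon (2022) show that linear state feedback with injected noise of any positive variance is PE in expectation, and use this to construct an adaptive MPC law. The rate is also known. Li et al. (2024) obtain $1/T$, up to logarithms, for box-bounded disturbances with sufficient probability near the bounds, and Zeng et al. (2025) prove that this rate is optimal. Recent extensions treat bilinear and analytic dynamics (Yi et al., 2026; Musavi et al., 2026).

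Less is known when the controller sees only noisy outputs. The membership set is then generally nonconvex (Cerone, 1993). Output feedback adaptive MPC schemes such as that of Dey and Bhasin (2026) work with outer bounds. Lu et al. (2021) extend their convergence analysis to noisy state measurements, and Lu and Cannon (2022) suggest this as a way to relax exact state knowledge. We are not aware of any result that determines the limit or the rate of the exact membership set in a general output feedback loop.

In this work we show that PE does not settle either question. A nearby parameter is excluded only when several disturbance entries approach their bounds together. Under output feedback those same entries drive the regressor, and they can push it in a direction that conceals the parameter error. The probing signal must overcome this bias. Weak probing may need a longer, and hence rarer, run of extreme disturbances, or it may never succeed.

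We consider box-bounded i.i.d. disturbances with density bounded above and away from zero, a stabilizing linear controller, and an observable plant whose disturbance channel has full row rank and no zeros. There are three main contributions.

- We characterize the almost sure limit of the exact membership set under random probing, when all candidate models are observable.
- We define thresholds $\sigma_d$ and prove that random probing of amplitude $\sigma>\sigma_d$ gives the local rate $T^{-1/d}$. Under a further rank condition, no probing rule of amplitude $\sigma<\sigma_{d-1}$ does better. The optimal exponent is thus determined for all but countably many amplitudes. The rank condition holds for every single-output plant that is identifiable to first order.
- We compute all thresholds for a family of scalar loops in which every integer $d\ge3$ occurs. We also give stable and unstable examples in which PE holds in expectation and convergence fails.

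Our parity checks are those of fault detection (Chow and Willsky, 1984), and Nikoukhah (1998) uses separating hyperplanes to design signals that distinguish two given models. Exclusion by near-extreme disturbances goes back at least to Bai et al. (1998). The main new step is the converse, which controls checks of all lengths at once.

Section 2 introduces the model and its parity checks and identifies the limit set. Section 3 defines the thresholds, proves the upper and lower bounds, and combines them in Theorem 9. Section 4 gives the examples.

*Notation:* Sequences are indexed by $\mathbb Z$. For vector sequences, $\langle a,w\rangle=\sum_k a_k^\top w_k$, and $\langle a,w\rangle_J$ restricts the sum to $k\in J$. The norm $\|\cdot\|_1$ sums the absolute values of all scalar entries, and $\|\cdot\|$ is the Euclidean norm. The function $\operatorname{sign}$ acts entrywise, with $\operatorname{sign}0=0$. We associate a sequence $a$ with the row vector $a(z)=\sum_k a_k^\top z^k$. The letter $M$ denotes positive constants that may change from line to line and do not depend on $T$, $\delta$ or $\epsilon$.

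## 2 Identification under output feedback

This section states the assumptions and describes the membership set by linear inequalities.

### 2.1 Problem formulation

The state $x_t\in\mathbb R^{n_x}$, input $u_t\in\mathbb R^{n_u}$ and measured output $y_t\in\mathbb R^{n_y}$ satisfy

$$x_{t+1}=A(\theta^*)x_t+B(\theta^*)u_t+Fw_t,\qquad y_t=Cx_t+Dw_t. \tag{1}$$

The matrices $F,C,D$ are known, and $w_t$ collects the process and sensor noise. We write $A_*=A(\theta^*)$ and $B_*=B(\theta^*)$.

**Assumption 1 (Disturbance).** The $w_t$ are i.i.d. on $\mathcal W=[-1,1]^{n_w}$, with a density bounded above and below by positive constants.

**Assumption 2 (Model).**

(a) The matrices $A(\theta),B(\theta)$ are known affine functions of $\theta$, and $\theta^*$ lies in the interior of a known polytope $\Theta_0$.

(b) The pair $(A_*,C)$ is observable.

(c) The matrix $R(z)=\begin{bmatrix}A_*-zI&F\\ C&D\end{bmatrix}$ has full row rank for all $z\in\mathbb C$.

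Part (c) holds if each sensor has its own noise and the process noise reaches every mode. In that case $D=[0\ \ D_v]$ with $D_v$ invertible, and $F=[F_p\ \ 0]$ with $(A_*,F_p)$ reachable.

For a parameter direction $\Delta$, let $A_\Delta=A(\theta^*+\Delta)-A_*$ and $B_\Delta=B(\theta^*+\Delta)-B_*$. The regressor is defined by $\Phi(x,u)\Delta=A_\Delta x+B_\Delta u$, and $\Phi_t=\Phi(x_t,u_t)$.

The input combines static or dynamic linear feedback with a probing signal $s_t$ of amplitude $\sigma>0$:

$$q_{t+1}=A_cq_t+B_cy_t+E_cs_t,\qquad u_t=C_cq_t+D_cy_t+s_t,\qquad s_t\in\mathcal S=[-\sigma,\sigma]^{n_u}. \tag{2}$$

**Assumption 3 (Stability).** The loop (1)–(2) is exponentially stable and starts at rest.

Each pair of sequences $w\in\mathcal W^{\mathbb Z}$, $s\in\mathcal S^{\mathbb Z}$ generates a unique bounded solution of (1)–(2), which we call an *admissible trajectory*. These trajectories are uniformly bounded and depend continuously on $(w,s)$ under pointwise convergence. The actual trajectory, extended by zero to negative times, is admissible.

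Our lower bounds allow any rule for choosing $s_t\in\mathcal S$, including an MPC optimization with PE constraints. Our upper bounds use the following condition.

**Assumption 4 (Random probing).** The disturbance $w_t$ is independent of $(w_k,s_k)_{k<t}$. For some $p_s>0$, the conditional law of $s_t$ given these variables and $w_t$ is at least $p_s$ times the uniform law on $\mathcal S$.

For example, the controller may inject uniform noise with probability $p_s$ and apply an optimized move in $\mathcal S$ otherwise.

### 2.2 The membership set and parity checks

A parameter $\theta$ is *consistent* with the data on an interval if there exist $x'_k$ and $w'_k\in\mathcal W$ such that

$$x'_{k+1}=A(\theta)x'_k+B(\theta)u_k+Fw'_k,\qquad y_k=Cx'_k+Dw'_k \tag{3}$$

on that interval. The initial state is treated as unknown. The exact membership set $\Theta_T$ consists of the $\theta\in\Theta_0$ that are consistent on $[0,T-1]$.

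Any estimator that contains the true parameter for all initial states and all disturbances in $\mathcal W$ must contain $\Theta_T$. Lower bounds on $\Theta_T$ therefore apply to every such estimator.

A *check of $\theta$* is a finitely supported sequence $\zeta=(\mu,\lambda)$ satisfying

$$\mu_{k-1}=A(\theta)^\top\mu_k+C^\top\lambda_k\quad\text{for all }k. \tag{4}$$

Its *codeword* is $c_k=F^\top\mu_k+D^\top\lambda_k$. Its *weight* is the number of nonzero scalar entries of $c$. If $(x',w')$ satisfies (3) with parameter $\theta'$ on an interval containing the support of $\zeta$, summation by parts gives

$$\sum_k\big(\lambda_k^\top y_k-\mu_k^\top B(\theta)u_k\big)=\langle c,w'\rangle+\sum_k\mu_k^\top\Phi(x'_k,u_k)(\theta'-\theta). \tag{5}$$

**Lemma 1.** *A parameter $\theta$ is inconsistent with an admissible trajectory on some finite interval if and only if some check of $\theta$ satisfies*

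$$\langle c,w\rangle-\sum_k\mu_k^\top\Phi_k(\theta-\theta^*)>\|c\|_1. \tag{6}$$

**Proof.** Taking $\theta'=\theta^*$ in (5) shows that the left sides of (5) and (6) agree. If $\theta$ is consistent on an interval containing the support, taking $\theta'=\theta$ bounds this quantity by $\|c\|_1$.

Conversely, on a given interval the sequences $(x'_{k+1}-A(\theta)x'_k-Fw'_k,\ Cx'_k+Dw'_k)$ form a polyhedron. If $(B(\theta)u_k,y_k)$ lies outside it, a functional $(-\mu,\lambda)$ separates the two strictly. Extend this functional by zero. It is bounded above on the polyhedron and $x'$ is free, so (4) holds. Its supremum is then $\|c\|_1$. ∎

### 2.3 Checks under linear feedback with injected noise

For a direction $\Delta$ and a summable sequence $\mu$, put $\nu_k=[A_\Delta\ \ B_\Delta]^\top\mu_k$. The next lemma separates the contributions of the disturbance and the probing to (6).

**Lemma 2.** *Under Assumption 3 there are summable sequences $p,\pi,b$ and $a=F^\top p+D^\top\pi$, all linear in $\nu$, such that every admissible trajectory satisfies*

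$$\sum_k\mu_k^\top\Phi_k\Delta=\langle a,w\rangle+\langle b,s\rangle. \tag{7}$$

*Moreover, for constants $M_0$ and $\rho\in(0,1)$ depending only on the loop,*

$$p_{k-1}=A_*^\top p_k+C^\top\pi_k+A_\Delta^\top\mu_k,\qquad \|(p_k,\pi_k,a_k,b_k)\|_1\le M_0\sum_{j\ge k}\rho^{j-k}\|\nu_j\|_1. \tag{8}$$

**Proof.** Replace $Fw_k$ and $Dw_k$ in (1) by arbitrary bounded signals $f_k$ and $e_k$. The causal map from $(f,e,s)$ to $(x,u)$ has an exponentially decaying impulse response. Hence the left side of (7) equals $\langle p,f\rangle+\langle\pi,e\rangle+\langle b,s\rangle$, with coefficients obeying the stated bound.

For any finitely supported $x$, choose $f_k=x_{k+1}-A_*x_k$, $e_k=-Cx_k$ and $s=0$. The bounded solution has plant state $x$ and $y=0$, $u=0$. Equating the coefficients of $x_k$ gives the recursion. ∎

**Proposition 3 (Limit set).** *Let Assumptions 1–4 hold, and let $(A(\theta),C)$ be observable throughout $\Theta_0$. Define*

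$$\Theta_\infty=\{\theta\in\Theta_0:\ \|c-a\|_1+\sigma\|b\|_1\le\|c\|_1\ \text{for every check of }\theta\},$$

*where $a,b$ correspond to $\Delta=\theta-\theta^*$. Then $\bigcap_T\Theta_T=\Theta_\infty$ almost surely. Each compact subset of $\Theta_0\setminus\Theta_\infty$ meets $\Theta_T$ with probability exponentially small in $T$.*

**Proof.** By Lemmas 1 and 2, $\Theta_\infty$ consists of the parameters consistent with every admissible trajectory on every finite interval. Thus $\Theta_\infty\subseteq\Theta_T$.

If $\theta\notin\Theta_\infty$, some inputs $(w^\circ,s^\circ)$ exclude it on a finite interval, which we take to have length at least $n_x$. Observability bounds the states in (3), locally uniformly in the parameter and the data. Limits of consistent parameter–data pairs are therefore consistent. So a neighbourhood of $\theta$ is excluded whenever $(w,s)$ is close enough to $(w^\circ,s^\circ)$ on a long enough window. In particular, $\Theta_0\setminus\Theta_\infty$ is relatively open.

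By Assumptions 1 and 4, each successive window has this property with conditional probability bounded away from zero. A finite cover proves the claim for compact sets, and a countable union of compact sets gives the almost sure limit. ∎

From now on, a check means a check of $\theta^*$ unless stated otherwise. The codewords of these checks form a real convolutional code, which has the following local description.

**Lemma 4.** *Under Assumption 2(c) there are an integer $\ell$ and a constant $M_1$ such that every check satisfies $\|\zeta\|_1\le M_1\|c\|_1$, and $\zeta_k=0$ whenever $c_{k-\ell}=\cdots=c_k=0$. There is also a convolution operator $H$, with kernel supported in $[0,\ell]$, such that a finitely supported $c$ is a codeword if and only if $Hc=0$.*

**Proof.** The Smith form shows that $R(z)$ has a polynomial right inverse $N(z)$. The definitions of check and codeword read $\zeta(z)R(z)=[0\ \ c(z)]$, so $\zeta(z)=[0\ \ c(z)]N(z)$. Consequently $c$ is a codeword exactly when $[0\ \ c(z)](N(z)R(z)-I)=0$. Take $\ell=\deg N+1$. ∎

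## 3 Probing thresholds and convergence rates

When $\theta$ is close to $\theta^*$, inequality (6) requires $\langle c,w\rangle$ to be close to $\|c\|_1$. For a fixed check of weight $d$, coming within $\epsilon$ has probability of order $\epsilon^d$. The regressor term must also have the right sign, and this requirement produces the thresholds.

### 3.1 Threshold amplitudes

For $w,w'\in\mathcal W^{\mathbb Z}$, write $w'\sim w$ if some bounded sequence $\xi$ satisfies

$$\xi_{k+1}=A_*\xi_k+F(w'_k-w_k),\qquad 0=C\xi_k+D(w'_k-w_k).$$

Equivalently, $w$ and $w'$ produce the same data $(u,y)$ under the same probing. By (5),

$$w'\sim w\quad\Longrightarrow\quad\langle c,w'\rangle=\langle c,w\rangle\ \text{ for every codeword }c. \tag{9}$$

Let $\mathcal F(c)=\{w\in\mathcal W^{\mathbb Z}:\langle c,w\rangle=\|c\|_1\}$ be the face on which $w$ agrees with $\operatorname{sign}c$ over the support of $c$. Define the *bias* of a check in direction $\Delta$ by

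$$h(\zeta,\Delta)=\inf_{w\in\mathcal F(c)}\ \max_{w'\sim w}\ \langle a,w'\rangle. \tag{10}$$

The maximum exists because each equivalence class is compact under pointwise convergence. Both $h$ and $\|b\|_1$ are continuous in $\Delta$ and positively homogeneous in each of $\Delta$ and $\zeta$.

We say that $\zeta$ *detects* $\Delta$ at amplitude $\sigma$ if

$$\sigma\|b\|_1>h(\zeta,\Delta).$$

The *probing thresholds* are

$$\sigma_d=\inf\{\sigma>0:\ \text{every }\Delta\ne0\text{ is detected at amplitude }\sigma\text{ by a check of weight at most }d\}, \tag{11}$$

with $\inf\emptyset=\infty$. Thus $\infty=\sigma_0\ge\sigma_1\ge\cdots$, and we set $\sigma_\infty=\lim_d\sigma_d$. The thresholds do not depend on the disturbance density.

**Remark 5.** Suppose that $C=F=I$, $D=0$ and the parameterization is injective. Taking $\mu_0$ to be a coordinate vector, and $\mu_k=0$ otherwise, gives a check of weight one. Here $\Phi_0$ does not depend on $w_0$, and $w'\sim w$ implies $w'=w$, so $h=-\|a\|_1$. For each $\Delta\ne0$, one of these checks has $(a,b)\ne0$. Hence $\sigma_1=0$, in agreement with the known $1/T$ rate for exact state measurements.

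### 3.2 Exclusion of parameters above a threshold

**Theorem 6.** *Let Assumptions 1–4 hold and let $\sigma>\sigma_d$ for some finite $d$. There are $\delta_0,M>0$ such that, for all $T$ and $\epsilon\in(0,\delta_0]$,*

$$\mathbb P\big(\exists\,\theta\in\Theta_T:\ \epsilon\le\|\theta-\theta^*\|\le\delta_0\big)\le M\exp(-T\epsilon^d/M).$$

**Proof.** Fix a unit vector $\Delta$ and a check of weight at most $d$ that detects it, scaled so that $\|c\|_1=1$. Let $s^\circ=-\sigma\operatorname{sign}b$. By (10) there is $w^\circ\in\mathcal F(c)$ with

$$\langle a,w'\rangle+\langle b,s^\circ\rangle<0\quad\text{for all }w'\sim w^\circ. \tag{12}$$

We claim that the following holds for some $L$ with $\zeta$ supported in $[-L,L]$. Suppose that $0<\delta\le1/L$, that $\|\Delta'-\Delta\|\le1/L$, and that an admissible trajectory satisfies

$$\max_{|k|\le L}\|(w_k-w^\circ_k,\ s_k-s^\circ_k)\|_\infty\le\frac1L,\qquad\langle c,w\rangle\ge1-\frac\delta L. \tag{13}$$

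Then $\theta^*+\delta\Delta'$ is inconsistent on $[-L,L]$.

If the claim is false, then for each large $L$ there are such $\delta_L,\Delta_L,w^L,s^L$, and a solution $(x'^L,w'^L)$ of (3) on $[-L,L]$ with parameter $\theta^*+\delta_L\Delta_L$. The data converge pointwise to those generated by $(w^\circ,s^\circ)$. By Assumption 2(b), the states $x'^L_k$ are uniformly bounded for $-L\le k\le L-n_x$.

A subsequence therefore converges pointwise to a bounded solution $(x',w')$ of (3) on $\mathbb Z$, with parameter $\theta^*$ and the limiting data. Thus $w'\sim w^\circ$, and $x'$ is the state generated by $(w',s^\circ)$. Applying (5) to both the true trajectory and $(x'^L,w'^L)$ gives

$$\delta_L\sum_k\mu_k^\top\Phi(x'^L_k,u^L_k)\Delta_L=\langle c,w^L\rangle-\langle c,w'^L\rangle\ge-\delta_L/L.$$

Dividing by $\delta_L$ and passing to the limit yields $\langle a,w'\rangle+\langle b,s^\circ\rangle\ge0$. This contradicts (12) and proves the claim.

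Now divide $[0,T-1]$ into blocks of length $2L+1$. A shifted block satisfies (13) for every $\delta\ge\epsilon$ if the entries on the support of $c$ lie within $\epsilon/L$ of their targets and all other entries lie within $1/L$. By Assumptions 1 and 4, this has conditional probability at least $\epsilon^d/M$.

One such block excludes all $\theta^*+\delta\Delta'$ with $\epsilon\le\delta\le1/L$ and $\|\Delta'-\Delta\|\le1/L$. Finitely many of these neighbourhoods cover the unit sphere. Let $\delta_0$ be the least of their radii and take a union bound. ∎

The proof uses only windows of bounded length, so a moving window consistency test attains the same rate.

### 3.3 Retention of parameters below a threshold

The converse must account for checks of arbitrary length and weight. We show that, with high probability, all of them are controlled by the checks of weight less than $d$.

**Theorem 7.** *Let Assumptions 1–3 hold. Suppose that a unit vector $\Delta$, a number $\kappa>0$ and $d\in\{1,2,\ldots,\infty\}$ satisfy*

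$$h(\zeta,\Delta)\ge\sigma\|b\|_1+\kappa\|\nu\|_1\quad\text{for every check of weight less than }d. \tag{14}$$

*Then there are $\delta_0,M>0$ such that, for all $T$ and $\epsilon\in(0,\delta_0]$, the inclusion*

$$\{\theta^*+\delta\Delta:\ 0\le\delta\le\epsilon\}\subseteq\Theta_T$$

*holds for every probing sequence in $\mathcal S$:*

*(a) for every disturbance sequence in $\mathcal W$, if $d=\infty$;*

*(b) on an event, determined by the disturbances, of probability at least $1-MT\epsilon^d$, if $d<\infty$.*

**Proof.** Set $w_k=0$ and $s_k=0$ outside $[0,T-1]$, which does not change $\Theta_T$. Take $\delta_0$ small enough that the segment lies in $\Theta_0$.

*Step 1: reduction to checks of $\theta^*$.* We show that, for $\delta_0$ small enough and $\delta\le\delta_0$, the parameter $\theta=\theta^*+\delta\Delta$ belongs to $\Theta_T$ if every check of $\theta^*$ satisfies

$$\|c+\delta a\|_1\ge\langle c,w\rangle+\delta\sigma\|b\|_1+\tfrac12\delta\kappa\|\nu\|_1. \tag{15}$$

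First, (15) extends by continuity to summable solutions of (4) at $\theta^*$ that vanish for large $k$. To see this, keep such a solution for $k\ge-j$, and use $n_x$ earlier values of $\lambda$ to steer the backward recursion to zero. Observability allows this with added terms of norm at most $M\|\mu_{-j-1}\|$. The resulting checks converge in $\|\cdot\|_1$ as $j\to\infty$.

Suppose that $\theta\notin\Theta_T$. Lemmas 1 and 2 provide a check $\zeta$ of $\theta$ with

$$\langle c-\delta a,w\rangle-\delta\langle b,s\rangle>\|c\|_1. \tag{16}$$

By (8), $\bar\zeta=\zeta-\delta(p,\pi)$ is a summable solution of (4) at $\theta^*$ that vanishes for large $k$. Its codeword is $\bar c=c-\delta a$. Its other associated sequences satisfy

$$\|\bar a-a\|_1+\|\bar b-b\|_1+\|\bar\nu-\nu\|_1\le M\delta\|\nu\|_1.$$

Applying (15) to $\bar\zeta$ gives

$$\|c\|_1=\|\bar c+\delta a\|_1\ge\langle c-\delta a,w\rangle+\delta\sigma\|b\|_1+\delta\big(\tfrac12\kappa-M\delta\big)\|\nu\|_1.$$

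This contradicts (16) when $\delta\le\kappa/(2M)$. It remains to prove (15).

*Step 2: the case $d=\infty$.* Given a check, choose $w'\sim\operatorname{sign}c$ with $\langle a,w'\rangle\ge h(\zeta,\Delta)$. By (9), $\langle c,w'\rangle=\|c\|_1\ge\langle c,w\rangle$. Now (14) and $\|c+\delta a\|_1\ge\langle c+\delta a,w'\rangle$ give (15).

*Step 3: clusters.* Let $d<\infty$ and $M_2=M_0/(1-\rho)$. Fix $\tau\in(0,1)$ and an integer $L\ge\ell$ such that

$$2M_2(\tau+\rho^L)\le\kappa/2.$$

For $\eta\in(0,\tau/2]$, call a scalar entry of $w$ *critical* if its absolute value exceeds $1-\eta$. Group the critical entries into clusters, starting a new cluster after each time gap greater than $2L$.

Any $d$ specified entries are all critical with probability at most $M\eta^d$. A cluster of $d$ or more entries contains $d$ entries within $2Ld$ time steps. Hence, outside an event of probability at most $MT\eta^d$, every cluster has fewer than $d$ entries. Assume this from now on.

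Let $J_j$ be the time span of cluster $j$, extended by $L$ steps at each end. These intervals are disjoint.

*Step 4: decomposition of a check.* Fix any check $\zeta$. Let $E$ be the sum of $|c_{k,i}|$ over all noncritical entries and all critical entries with $c_{k,i}w_{k,i}<0$. Let $E_j$ be the part of this sum in $J_j$. The deficit $V=\|c\|_1-\langle c,w\rangle$ is a sum of nonnegative terms, and

$$V\ge\eta E. \tag{17}$$

Let $e^j$ be the restriction of $c$ to cluster $j$. Since $Hc=0$, we have $He^j=-H(c-e^j)$. On the support of $He^j$, the right side involves only noncritical entries in $J_j$. Therefore $\|He^j\|_1\le ME_j$.

Consider the codewords that are supported on cluster $j$ and whose nonzero entries have the signs of $w$. They form a polyhedral cone. By the error bound of Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear constraints. Up to time shifts, there are only finitely many signed clusters with fewer than $d$ entries, so one constant serves for all of them. Thus the cone contains a codeword $c^j$ with $\|e^j-c^j\|_1\le ME_j$.

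The corresponding check $\zeta^j$ has weight less than $d$. Denote its associated sequences by $a^j,b^j,\nu^j$. We have $\|c-\sum_jc^j\|_1\le ME$, so Lemmas 2 and 4 give

$$\Big\|a-\sum_ja^j\Big\|_1+\Big\|b-\sum_jb^j\Big\|_1+\Big\|\nu-\sum_j\nu^j\Big\|_1\le ME. \tag{18}$$

The constants here may depend on $L$ and $d$, but not on $\eta$, $w$ or $\zeta$.

*Step 5: joining local explanations.* Define $w^j$ to equal $\operatorname{sign}w$ on cluster $j$, to equal $w$ on the rest of $J_j$, and to equal $\operatorname{sign}c$ outside $J_j$. Then $w^j\in\mathcal F(c^j)$. By (14) there is $\tilde w^j\sim w^j$ with

$$\langle a^j,\tilde w^j\rangle\ge\sigma\|b^j\|_1+\kappa\|\nu^j\|_1. \tag{19}$$

Applying (9) to the full codeword $c$ gives $\langle c,\tilde w^j-w^j\rangle=0$. The terms outside $J_j$ are nonpositive, because $w^j=\operatorname{sign}c$ there. Hence

$$\langle c,\tilde w^j-w^j\rangle_{J_j}\ge0. \tag{20}$$

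On $J_j$, the sequences $w^j$ and $w$ differ only at critical entries, and by at most $\eta$. Such an entry contributes negatively to $\langle c,w^j-w\rangle_{J_j}$ only if $c_{k,i}w_{k,i}<0$. In that case it contributes at least $|c_{k,i}|$ to $V$. Therefore

$$\sum_j\langle c,w^j-w\rangle_{J_j}\ge-\eta V. \tag{21}$$

Define $\hat w\in\mathcal W^{\mathbb Z}$ by $\hat w=\tau\operatorname{sign}c+(1-\tau)\tilde w^j$ on each $J_j$, and $\hat w=\operatorname{sign}c$ elsewhere. From (17), (20) and (21),

$$\langle c,\hat w-w\rangle\ge(\tau-\eta)V\ge\tfrac12\tau\eta E. \tag{22}$$

By (8) and Lemma 4, $\|a^j\|_1\le M_2\|\nu^j\|_1$, and the part of $a^j$ outside $J_j$ has norm at most $M_2\rho^L\|\nu^j\|_1$. The entries of $\hat w-\tilde w^j$ are bounded by $2\tau$ on $J_j$ and by 2 elsewhere. Our choice of $\tau$ and $L$ therefore turns (19) into

$$\langle a^j,\hat w\rangle\ge\sigma\|b^j\|_1+\tfrac12\kappa\|\nu^j\|_1.$$

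Summing over $j$ and using (18) gives, for a constant $M_3$,

$$\langle a,\hat w\rangle\ge\sigma\|b\|_1+\tfrac12\kappa\|\nu\|_1-M_3E. \tag{23}$$

Choose $\eta=2M_3\epsilon/\tau$, reducing $\delta_0$ so that $\eta\le\tau/2$. Since $\|c+\delta a\|_1\ge\langle c+\delta a,\hat w\rangle$, inequalities (22) and (23) give (15) for all $\delta\le\epsilon$. The exceptional event in Step 3 has probability at most $MT\epsilon^d$. ∎

### 3.4 The closed loop convergence rate

To match Theorems 6 and 7, the probing must reach every output combination that a parameter change can affect. Let

$$P_\Delta(z)=C(zI-A_*)^{-1}[A_\Delta\ \ B_\Delta],\qquad G_\Delta(z)=P_\Delta(z)\begin{bmatrix}(zI-A_*)^{-1}B_*\\ I\end{bmatrix}.$$

Here $G_\Delta$ is the derivative, in direction $\Delta$, of the plant transfer function from $u$ to $y$.

**Assumption 5 (Probing rank).** For each $\Delta$, the matrices $G_\Delta$ and $P_\Delta$ have the same rank over the rational functions.

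This condition does not involve the controller. It holds in each of the following cases.

- The matrix $G_\Delta$ has full row rank for all $\Delta\ne0$. For a single output, this is first-order identifiability of the transfer function.
- Only $B$ is uncertain.
- The pair $(A_*,B_*)$ is reachable and every $[A_\Delta\ \ B_\Delta]$ has rank at most one.

Let $S(z)$ be the closed loop transfer function from $s$ to $u$. It is invertible as a rational matrix because $S(\infty)=I$. Under Assumption 5, $G_\Delta S$ and $P_\Delta$ have the same column space, so

$$P_\Delta=G_\Delta SQ_\Delta$$

for some rational matrix $Q_\Delta$.

**Lemma 8.** *Let Assumptions 2, 3 and 5 hold. For each $\Delta$ and finite $d$ there is $M$ such that $\|\nu\|_1\le M\|b\|_1$ for all checks of weight less than $d$. If $Q_\Delta$ has no poles on the unit circle, this also holds for $d=\infty$.*

**Proof.** By (4) and (7), $\nu(z)=\lambda(z)P_\Delta(z)$ and $b(z)=\lambda(z)G_\Delta(z)S(z)$. Hence $\nu(z)=b(z)Q_\Delta(z)$. If $Q_\Delta$ has no poles on the unit circle, its Laurent coefficients there are summable, which proves the second statement.

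In general, choose a scalar polynomial $g$ with $g_0\ne0$ such that $gQ_\Delta$ is a Laurent polynomial. Then $\|g*\nu\|_1\le M\|b\|_1$. By Lemma 4, $\nu$ is nonzero at no more than $d(\ell+1)$ times $t_1<t_2<\cdots$. At these times,

$$g_0\nu_{t_i}=(g*\nu)_{t_i}-\sum_{j<i}g_{t_i-t_j}\nu_{t_j}.$$

Induction on $i$ bounds $\|\nu\|_1$ by a multiple of $\|g*\nu\|_1$ that depends only on $g$, $d$ and $\ell$. ∎

We measure the local size of the membership set by

$$r_T=\sup\{\|\theta-\theta^*\|:\ \theta\in\Theta_T,\ \|\theta-\theta^*\|\le\delta_0\}.$$

**Theorem 9 (Exact rate).** *Let Assumptions 1–3 and 5 hold, and let $\delta_0>0$ be sufficiently small.*

*(a) Suppose that $\sigma_d<\sigma<\sigma_{d-1}$. Then there is $M_->0$ such that every probing rule gives*

$$\mathbb E\,r_T\ge M_-T^{-1/d}\quad\text{for all }T\ge1.$$

*Every probing rule satisfying Assumption 4 gives, for some $M_+<\infty$,*

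$$\mathbb E\,r_T\le M_+T^{-1/d}\quad\text{for all }T\ge1.$$

*(b) Suppose that $\sigma<\sigma'<\sigma_\infty$. Then $T^\gamma\,\mathbb E\,r_T\to\infty$ for every $\gamma>0$ and every probing rule. There is a unit direction $\Delta$ that no check detects at amplitude $\sigma'$. If $Q_\Delta$ has no poles on the unit circle for such a direction, then $\Theta_T$ contains a fixed nontrivial segment for all $T$ and all disturbance and probing sequences.*

**Proof.** (a) Integrating the tail bound of Theorem 6 over $\epsilon$ gives the upper bound. For the lower bound, choose $\sigma'\in(\sigma,\sigma_{d-1})$. By (11), some unit $\Delta$ satisfies $h(\zeta,\Delta)\ge\sigma'\|b\|_1$ for all checks of weight less than $d$. Lemma 8 then gives (14) with $\kappa=(\sigma'-\sigma)/M$. Apply Theorem 7(b) with $\epsilon=\min\{\delta_0,(2MT)^{-1/d}\}$ to obtain $\mathbb E\,r_T\ge\epsilon/2$.

(b) For each $d$, the unit directions that are undetected at amplitude $\sigma'$ by checks of weight at most $d$ form a nonempty compact set. These sets are nested, so they have a common element $\Delta$. The lower bound argument in (a) now applies for every finite $d$. Under the pole condition, Lemma 8 gives (14) with $d=\infty$, and Theorem 7(a) applies. ∎

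The theorem covers every amplitude other than $\sigma_1,\sigma_2,\ldots$ and $\sigma_\infty$. If Proposition 3 applies and $\Theta_\infty=\{\theta^*\}$, part (a) also holds for the diameter of the whole set $\Theta_T$.

**Remark 10.** For an open loop stable plant we may take zero feedback, so that $u_t=s_t$. Theorem 9 then gives the best exponent over *all* controllers obeying the input constraint $\|u_t\|_\infty\le\sigma$. Assumption 4 also allows $s_t=0$ with probability arbitrarily close to one. The exponent is therefore set by the peak amplitude of the probing, and can be attained with arbitrarily small average power.

For large amplitudes the exponent has an algebraic description. The least weight $d_f$ of a nonzero codeword is called the *free distance* (see Rosenthal and Smarandache, 1999).

**Corollary 11.** *Let Assumptions 1–3 hold, with $n_y=1$ and $G_\Delta\ne0$ for all $\Delta\ne0$. Then $\sigma_d<\infty$ if and only if $d\ge d_f$. Thus $T^{-1/d_f}$ is the optimal local rate for all sufficiently large amplitudes, and no amplitude gives a faster rate.*

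*If $F=[F_1\cdots F_r\ \ 0]$ and $D=[0\cdots0\ \ e]$, with $r\ge1$ scalar process disturbances and $e\ne0$, then $d_f=(r+1)n_x+1$ for Lebesgue almost every $(A_*,F_1,\ldots,F_r)$.*

**Proof.** There is no nonzero check of weight less than $d_f$. A check of weight $d_f$ has $\lambda\ne0$, so $b(z)=\lambda(z)G_\Delta(z)S(z)\ne0$ for every unit $\Delta$. By compactness, this check detects all directions at a sufficiently large amplitude. The rate statements follow from Theorem 9 and its proof.

Let $\chi(z)=\det(zI-A_*)$ and $n_j(z)=C\operatorname{adj}(zI-A_*)F_j$. By observability, the entries of $C\operatorname{adj}(zI-A_*)$ span the polynomials of degree less than $n_x$. Hence $\mu(z)=\lambda(z)C(zI-A_*)^{-1}$ is a Laurent polynomial exactly when $\psi=\lambda/\chi$ is one. The codewords are $\psi\,[n_1\cdots n_r\ \ e\chi]$, and $\psi=1$ has weight at most $rn_x+n_x+1$.

Outside countably many proper algebraic sets, $\chi$ has $n_x$ distinct nonzero roots and each $n_j$ is nonzero with $n_x-1$ distinct nonzero roots. We may also exclude the vanishing of any generalized Vandermonde determinant $\det[z_i^{t_l}]$, with distinct exponents, formed from the roots of one of these polynomials. A nonzero Laurent polynomial vanishing at such a set of $m$ roots has at least $m+1$ terms. This gives the matching lower bound. ∎

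## 4 Examples

Both examples have $w_t=(\omega_t,v_t)$, where $\omega_t$ is process noise and $v_t$ is sensor noise. Both satisfy Assumptions 2 and 5. With independent uniform probing of any positive amplitude, $\sum_{k=t}^{t+1}\mathbb E(\Phi_k^\top\Phi_k)$ is uniformly positive definite. Thus the PE condition of Lu and Cannon (2022) holds, and Assumption 1 makes the disturbance bounds tight.

### 4.1 A stable plant with an unknown gain

Let $\theta^*>0$, take $u_t=s_t$, and consider

$$[x_{t+1}]_1=u_t+\omega_t,\qquad[x_{t+1}]_2=\theta^*[x_t]_1,\qquad y_t=[x_t]_2+v_t.$$

If $\sigma\le1$, every $\theta\ge\theta^*$ explains the data with

$$\omega'_t=(\theta^*/\theta)\,\omega_t-(1-\theta^*/\theta)\,u_t\in[-1,1].$$

No controller obeying $|u_t|\le1$ can therefore reduce the initial upper bound $\theta_{\max}$. To guarantee $[x_t]_2\le\bar x$ for a bound $\bar x>0$, it must keep $u_t\le\bar x/\theta_{\max}-1$ forever.

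The check with $\lambda(z)=z^2$ has weight 2, with $\|b\|_1=|\Delta|$ and $h=\Delta$. There is no check of weight 1. Together with Theorem 6, these facts give $\sigma_1=\infty$ and $\sigma_2=\cdots=\sigma_\infty=1$. The optimal local rate for $\sigma>1$ is $T^{-1/2}$.

### 4.2 An unstable plant with infinitely many thresholds

Consider

$$x_{t+1}=\theta_1^*x_t+\theta_2^*u_t+f\omega_t,\qquad y_t=x_t+v_t,\qquad u_t=-\alpha y_t+s_t,$$

where $f>0$, $\alpha\ge2$, and both components of $\theta^*=(\alpha,1)$ are unknown to the estimator.

**Proposition 12.** *For this loop, $\sigma_1=\sigma_2=\infty$ and*

$$\sigma_{N+2}=\alpha\Big(\frac2{S_N}-1\Big),\qquad S_N=\sum_{k=0}^{N-1}\alpha^{-k},\qquad N\ge1.$$

*In particular, $\sigma_\infty=\alpha-2$. Moreover, for $\delta>0$ the parameter $(1+\delta)\theta^*$ is consistent with all admissible data whenever $\sigma\le\alpha-2/(1+\delta)$.*

**Proof.** Every finitely supported $\mu$ defines a check, with $\lambda_k=\mu_{k-1}-\alpha\mu_k$ and $c_k=(f\mu_k,\lambda_k)$. If $\mu\ne0$, then $\lambda$ has at least two nonzero entries, so the weight is at least 3.

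Put $\beta=\Delta_2$ and $\gamma=\Delta_1-\alpha\Delta_2$. Since $x_{k+1}=s_k-\alpha v_k+f\omega_k$, equation (7) gives

$$b_k=\beta\mu_k+\gamma\mu_{k+1},\qquad a_k=(f\gamma\mu_{k+1},\,-\alpha b_k).$$

For the upper bound on $\sigma_{N+2}$, take $\mu_k=\alpha^{-k}$ for $0\le k<N$, and zero otherwise. This check has weight $N+2$. Its face fixes $\omega_0=\cdots=\omega_{N-1}=1$, $v_0=-1$ and $v_N=1$.

By (9), disturbances equivalent to a point of this face also lie on it, and so give the same states $x_0,\ldots,x_N$. The maximum in (10) therefore has no effect. Using $S_N\le2$, we obtain

$$h=f\big(\gamma(S_N-1)-|\gamma|\big)+\alpha\Big(b_0-\sum_{k\ne0}|b_k|\Big)\le\alpha\big(2|b_0|-\|b\|_1\big).$$

We also have $\|b\|_1\ge S_N|b_0|$. This is immediate for $N=1$. For $N\ge2$ it follows from

$$b_{-1}=\gamma,\qquad b_k=\alpha^{-k}b_0\ \ (0\le k\le N-2),\qquad b_{N-1}=\alpha^{1-N}b_0-\alpha^{-N}\gamma.$$

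Thus $h\le\alpha(2/S_N-1)\|b\|_1$. Since $b\ne0$ for all $\Delta\ne0$, the upper bound follows.

For the lower bound, take $\Delta=\theta^*$, so that $b=\mu$ and $a=(0,-\alpha\mu)$. A check of weight at most $N+2$ has at most $N$ nonzero $\mu_k$. Let $\mathcal I=\{k:\lambda_k\mu_k<0\}$. On the face, $v_k=-\operatorname{sign}\mu_k$ for $k\in\mathcal I$. Hence

$$h\ge\alpha\Big(2\sum_{k\in\mathcal I}|\mu_k|-\|\mu\|_1\Big).$$

If $k\notin\mathcal I$, then $|\mu_k|\le|\mu_{k-1}|/\alpha$. The support of $\mu$ therefore splits into runs of length at most $N$, each starting in $\mathcal I$ and decreasing at least geometrically. So $\|\mu\|_1\le S_N\sum_{k\in\mathcal I}|\mu_k|$, and $h\ge\alpha(2/S_N-1)\|b\|_1$.

Finally, let $\alpha'=(1+\delta)\alpha$. Substitution shows that $(1+\delta)\theta^*$ explains the data with $\omega'=\omega$, $x'=y-v'$ and

$$v'_k=v_k-\delta\sum_{j\ge0}(\alpha')^{-j-1}(\alpha v_{k+j}-s_{k+j}).$$

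Collecting the two terms in $v_k$ and summing absolute values gives

$$|v'_k|\le1-\frac{\delta}{\alpha'-1}\Big(\alpha-\frac2{1+\delta}-\sigma\Big)\le1.\qquad∎$$

Table 1 lists the resulting rates for $\alpha=3$. The last statement of Proposition 12 also shows why Theorem 9 is local: for $\alpha-2<\sigma<\alpha$, nearby parameters are excluded while some distant ones remain consistent forever.

**Table 1.** Optimal local contraction of $\Theta_T$ for $\alpha=3$.

| Probing amplitude | Rate |
|---|---|
| $\sigma>3$ | $T^{-1/3}$ |
| $3/2<\sigma<3$ | $T^{-1/4}$ |
| $15/13<\sigma<3/2$ | $T^{-1/5}$ |
| $21/20<\sigma<15/13$ | $T^{-1/6}$ |
| $\vdots$ | $\vdots$ |
| $0<\sigma\le1$ | no convergence |

## 5 Conclusions

Under output feedback, PE in expectation and tight disturbance bounds do not ensure convergence of guaranteed parameter sets. For box-bounded disturbances, and under the stated density, observability and rank conditions, the optimal local exponent is a step function of the probing amplitude. Random probing attains it, and no optimization of the probing signal within the same amplitude improves it.

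We have not determined the rate exactly at a threshold. When Assumption 5 fails, Theorems 6 and 7 remain valid but are not shown to match. Efficient convex outer bounds that attain these rates are also left open.
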